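# The Sample Complexity of Joint Quantizer Design and of the φ-Information Bottleneck

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many unlabeled samples are needed to learn a variable-rate quantizer for reconstruction and prediction when the conditional law of the label is known. For continuous distortions on a compact input space that satisfy the boundedness and Vapnik–Chervonenkis hypotheses of Raginsky, the answer is $e^{C}$ up to polynomial factors, where $C$ is determined by a covering game. We then evaluate $C$ for the information bottleneck with $K$ labels, unrestricted posteriors and a $\phi$-divergence loss. For the $\chi^2$-divergence, with fixed accuracy and fixed multiplier $\beta$, the sample complexity is $\exp(\sqrt{2\beta K}+O(\log K))$. The previous guarantee was exponential in $K$. We also find the leading term of the exponent for every power divergence of order greater than one. Among convex $\phi$ with finite slope at infinity, polynomially many samples suffice if and only if $\phi(t)=O(\log(1/t))$ as $t\to0$.**

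## I. Introduction

Raginsky [1] considered the empirical design of a variable-rate code whose output serves both to reconstruct an input and to predict its label. He reduced the task to quantization with a modified distortion and bounded the excess Lagrangian of empirical risk minimization (ERM), extending results presented by Linder [2]. The bound becomes useful once the sample size is exponential in the largest possible distortion. One of his examples is the information bottleneck [3] with a general $\phi$-divergence. For the $\chi^2$-divergence on $K$ labels with unrestricted posteriors, his bound asks for $e^{\Omega(K)}$ samples.

We determine how far this exponent can be lowered. Theorem 1 replaces the largest distortion by a covering exponent, and shows that the replacement is optimal for each individual distortion function satisfying its hypotheses. Theorems 2–4 compute the exponent for the bottleneck. For power divergences of order greater than one, the sample complexity is a stretched exponential in $K$ with an explicit constant. The codebooks are drawn using positive stable laws, and the hard sources are mixtures of Dirichlet laws on faces of the simplex. Kullback–Leibler loss turns out to lie on the boundary of polynomial learnability.

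Minimax lower bounds for fixed-rate quantizers go back to Bartlett, Linder and Lugosi [4]. For the classical bottleneck, the generalization bounds of [5] depend on the cardinality of the representation, and [6] bounds the cardinality needed for approximation by an exponential in $K$. Closest to our geometric estimates is work on Kullback–Leibler coverings and quantizers of the simplex [7]–[9]. In particular, Tang [7] uses $\chi^2$-balls with a modified Jeffreys prior, and Compton et al. [9] use coverings by coordinatewise domination. To our knowledge, no earlier work gives a superpolynomial lower bound or an $e^{o(K)}$ upper bound for learning the $\chi^2$ bottleneck of [1].

## II. Preliminaries

Logarithms are natural. The letter $c$ denotes an absolute constant that may change between occurrences, and $c_\phi$ may also depend on $\phi$. We follow the measurability conventions of [1].

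### A. Quantization

In [1], an input $x\in\mathsf X$ is reproduced by a pair $z=(\widehat x,u)\in\mathsf Z$, consisting of a reconstruction and an action. The distortion is $d_\mu(x,z)=d(x,\widehat x)+\mu\widetilde\ell(x,u)$, where $\widetilde\ell$ is the conditional expected prediction loss. Each bit costs $\lambda>0$. We work with
$$\rho(x,z)\triangleq\frac{\log 2}{\lambda}\Big(d_\mu(x,z)-\inf_{z'}d_\mu(x,z')\Big),\tag{1}$$
which multiplies all differences of Lagrangians by $(\log2)/\lambda$. For a binary string $s$, let $|s|$ be its length times $\log 2$.

A *quantizer* $q$ is a countable set $\mathsf S$ of strings with $\sum_{s}e^{-|s|}\le1$, together with reproductions $z_s\in\mathsf Z$. The best encoder does not depend on the source, and its cost is
$$g_q(x)\triangleq\min_{s\in\mathsf S}\{\rho(x,z_s)+|s|\}.$$
For a source $P$, put $L_P(q)=\mathbb E_P\,g_q$ and $L_P^*=\inf_qL_P(q)$.

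### B. Divergences

Throughout, $\phi:(0,\infty)\to[0,\infty)$ is convex, with
$$\phi(1)=0,\qquad \kappa\triangleq\lim_{t\to\infty}\phi(t)/t<\infty .\tag{2}$$
Let $\Delta_K$ be the simplex of distributions on $K\ge2$ labels. For $p\in\Delta_K$ and $u$ in its relative interior, set
$$D_\phi(u\|p)=\sum_{y:p_y>0}p_y\,\phi(u_y/p_y)+\kappa\sum_{y:p_y=0}u_y .$$
This is continuous in $p$ and convex in $u$. Adding a multiple of $t-1$ to $\phi$ does not change it, so $\phi\ge0$ is only a normalization. Since all slopes of $\phi$ are at most $\kappa$, for $0<t\le1$ we have
$$u\ge tp\ \text{ coordinatewise}\quad\Longrightarrow\quad D_\phi(u\|p)\le\phi(t)+\kappa .\tag{3}$$

The choice $\phi(t)=t-1-\log t$ gives the Kullback–Leibler divergence $D(p\|u)$. For $\alpha>1$, the choice $\phi(t)=t^{1-\alpha}-1+(\alpha-1)(t-1)$ gives the *power divergence*
$$Q(p,u)-1,\qquad Q(p,u)\triangleq\sum_yp_y^\alpha u_y^{1-\alpha}.$$
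For $\alpha=2$ this is $\chi^2(p\|u)$.

## III. Problem formulation

A learner knows $\rho$, observes $n$ i.i.d. samples from an unknown $P$, and outputs a quantizer $\widehat q$, possibly at random. Define
$$R_n\triangleq\inf_{\widehat q}\sup_P\big\{\mathbb E L_P(\widehat q)-L_P^*\big\},\qquad n^*(\varepsilon)\triangleq\min\{n\ge1:R_n\le\varepsilon\}.$$
The *covering exponent* $C$ of $\rho$ is given by
$$e^{-C}\triangleq\sup_w\inf_{x}\int e^{-\rho(x,z)}\,w(\mathrm dz),\tag{4}$$
where $w$ ranges over probability measures on $\mathsf Z$. The integral is familiar from the dual form of the rate-distortion function [10]. By Fubini's theorem, every source $P$ supplies a lower bound:
$$C\ge-\log\sup_z\mathbb E_P\,e^{-\rho(X,z)} .\tag{5}$$

The *$\phi$-bottleneck* is the problem in which $\mathsf X=\Delta_K$, $\mathsf Z$ is the relative interior of $\Delta_K$, and
$$\rho(p,u)=\beta D_\phi(u\|p),\qquad\beta=(\mu/\lambda)\log2>0.$$
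This is the problem of [1, Section V-B], with each input identified with its posterior and all posteriors allowed. Remark 2 restores the reconstruction term.

## IV. The main results and some examples

We use two hypotheses.

**(H1)** $\mathsf X$ is a compact metric space, and each $\rho(\cdot,z)$ is continuous.

**(H2)** There are $B\ge2$, $V\ge1$ and $h:\mathsf X\to[0,B]$ such that $\rho\le B$ and the sets $\{x:\rho(x,z)+h(x)\le r\}$, for $z\in\mathsf Z$ and $r\in\mathbb R$, form a class of Vapnik–Chervonenkis (VC) dimension at most $V$.

The assumptions of [1, Theorem 1] imply (H2). Take $h$ to be the term subtracted in (1), and $B=\max\{2,(d_{\max}+\mu\ell_{\max})(\log 2)/\lambda\}$. Allowing $r\le0$ adds at most one to the VC dimension.

**Theorem 1.** *Under (H1),*
$$R_n\ge C-\log n-\log\big(2e(C+1)\big).\tag{6}$$
*Under (H2), any $\widehat q$ that minimizes the empirical Lagrangian to within $1/n$ satisfies, for every $P$,*
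$$\mathbb EL_P(\widehat q)-L_P^*\le cB^4\sqrt{Ve^{C}/n}.\tag{7}$$
*Also under (H2),*
$$R_n\le(C-\log n)_++c\log(BV).\tag{8}$$

**Remark 1.** Under both hypotheses, $n^*(\varepsilon)$ equals $e^C$ up to factors polynomial in $B$, $V$ and $1/\varepsilon$, for $0<\varepsilon\le1$. In our units the bound of [1] is $cB^{3/2}\sqrt{Ve^{2B}/n}$. Always $C\le B$, and the examples show that $C$ can be far smaller.

### A. Binary classification with absolute loss

Here $\widetilde\ell(x,u)$ is affine in $u\in[0,1]$, so for each $x$ one of the actions $0,1$ is optimal. Let $C_0$ be the covering exponent for reconstruction alone. Choosing the action in (4) by a fair coin gives
$$C_0\le C\le C_0+\log 2\qquad\text{for every }\mu .$$
Hence, in the setting of [1, Section V-A], the sample size required by (7) is polynomial in $\mu$, whereas that of [1] is exponential.

### B. Information bottleneck

The bottleneck distortion may be unbounded, but Theorem 1 applies after a discretization.

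**Corollary 1.** *Suppose that $\phi$ satisfies (2) and that $\phi(t)=O(t^{-a})$ as $t\to0$, for some $a>0$. For the $\phi$-bottleneck, all $n\ge1$ and all $0<\varepsilon\le1$,*
$$|\log n^*(\varepsilon)-C|\le c_\phi\log\frac{(1+\beta)K}{\varepsilon},\qquad |R_n-(C-\log n)_+|\le c_\phi\log\big((1+\beta)K\big).$$

For the $\chi^2$-divergence we can evaluate $C$ uniformly in both parameters.

**Theorem 2.** *For the $\chi^2$ bottleneck, all $K\ge2$ and all $\beta>0$,*
$$|C-F|\le\log K+2,\qquad F\triangleq\min_{r>0}\Big\{\frac{K-1}2\log\Big(1+\frac1r\Big)+\beta r\Big\}.\tag{9}$$
*In particular, for fixed $\beta$ and $\varepsilon\in(0,1]$,*
$$n^*(\varepsilon)=\exp\big(\sqrt{2\beta K}+O(\log K)\big),$$
*and, uniformly in $n$,*
$$R_n=\big(\sqrt{2\beta K}-\log n\big)_++O(\log K).$$

**Theorem 3.** *For the power divergence of order $\alpha>1$, put $\alpha'=\alpha/(\alpha-1)$ and $\sigma=\beta^{1/\alpha}(\alpha'K)^{1/\alpha'}$. If $\sigma\le K/12$, then*
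$$-\alpha'-\tfrac12\log\alpha\le C-(\sigma-\beta)\le\frac{6\sigma^2}K+\log K+1.\tag{10}$$
*In particular, for fixed $\alpha$, $\beta$ and $\varepsilon\in(0,1]$,*
$$\log n^*(\varepsilon)=\beta^{1/\alpha}\Big(\frac{\alpha K}{\alpha-1}\Big)^{1-1/\alpha}+O\big(\log K+K^{1-2/\alpha}\big).$$

This determines $n^*(\varepsilon)$ up to a polynomial factor when $1<\alpha\le2$. For larger $\alpha$ it determines the leading term of the exponent.

For general $\phi$, the exponent is controlled by the Legendre-type transform
$$\Lambda\triangleq\inf_{0<t\le1}\{Kt+\beta\phi(t)\}.$$

**Theorem 4.** *For every $\phi$ satisfying (2), the $\phi$-bottleneck has*
$$\Lambda/8-1\le C\le2\Lambda+\beta\big(\phi(1/2)+\kappa\big).\tag{11}$$
*For fixed $\phi$, $\beta$ and $\varepsilon\in(0,1]$, the sample complexity $n^*(\varepsilon)$ is bounded by a polynomial in $K$ if and only if $\phi(t)=O(\log(1/t))$ as $t\to0$.*

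**Remark 2.** Adding the reconstruction error $\|x-\widehat x\|^2\le2$ on $\Delta_K$ changes $C$ by at most $2/\lambda$. For each fixed action, the sublevel sets then have VC dimension $O(K)$, because they are defined by a fixed function plus an affine one. The proof of Corollary 1 uses finitely many actions and therefore still applies. Thus, for fixed $\lambda$, all the asymptotic conclusions above hold for the joint problem. Requiring the action to be a function of the reconstruction, as in [1], changes nothing here: an arbitrarily small perturbation makes the reconstruction points distinct.

## V. The proofs of Theorem 1 and Corollary 1

### A. The lower bound

Under (H1), the probability measures on $\mathsf X$ form a weakly compact convex set. The payoff $\iint e^{-\rho}\,\mathrm dP\,\mathrm dw$ is bilinear, and is continuous in $P$ for finitely supported $w$. Sion's minimax theorem [11] therefore lets us exchange the minimum over $P$ with the supremum over such $w$. This gives a source $P^\circ$ with $\mathbb E_{P^\circ}e^{-\rho(X,z)}\le e^{-C}$ for all $z$. Since $e^{-g_q(x)}\le\sum_se^{-|s|}e^{-\rho(x,z_s)}$, Jensen's inequality yields
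$$L_{P^\circ}(q)\ge C\qquad\text{for every }q.\tag{12}$$

We now randomize the source, as in no-free-lunch arguments [12]. Let $M$ be a power of two with $n(C+1)\le M<2n(C+1)$. Draw $x_1,\dots,x_M$ independently from $P^\circ$, and let $P=M^{-1}\sum_i\delta_{x_i}$. Since $\inf_z\rho(x,z)=0$, giving each index its own string shows that $L_P^*\le\log M$.

Generate the training sample and a test point by drawing independent uniform indices. With probability at least $1-n/M$, the test index is not a training index. On that event the test point has law $P^\circ$ and is independent of $\widehat q$. By (12) and $g_{\widehat q}\ge0$, averaging over $P$ gives
$$\mathbb EL_P(\widehat q)\ge(1-n/M)C\ge C-1 .$$
Subtracting $\log M$ proves (6).

### B. The upper bounds

This subsection does not use the normalization $\inf_z\rho(x,z)=0$. The first lemma uses the standard device of sending the index of the first match in a random codebook; see [13].

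**Lemma 1.** *If $C<\infty$, there is a random quantizer $q_0$ such that, for every $x$,*
$$\mathbb Eg_{q_0}(x)\le C'\triangleq C+3\log(C+2)+c.$$
*In particular, every source admits a quantizer with Lagrangian at most $C'$.*

*Proof:* Put $A=C+1$, and choose $w$ with $\int e^{-\rho(x,z)}w(\mathrm dz)\ge e^{-A}$ for all $x$. Draw $Z_1,Z_2,\dots$ independently from $w$. Kraft's inequality allows us to give $Z_j$ a string with $|s_j|\le\log j+2\log(1+\log j)+c$.

Fix $x$ and let $\theta(r)=w\{z:\rho(x,z)\le r\}$. Then $\int_0^\infty e^{-r}\theta(r)\,\mathrm dr\ge e^{-A}$, and the range $r>A+1$ contributes at most $e^{-A-1}$. So some $r\in[0,A+1]$ has
$$\theta(r)\ge\frac{e^{r-A}}{2(A+1)} .$$
The first index $j$ with $\rho(x,Z_j)\le r$ has mean $1/\theta(r)$. By Jensen's inequality,
$$\mathbb Eg_{q_0}(x)\le r+\log\frac1{\theta(r)}+2\log\Big(1+\log\frac1{\theta(r)}\Big)+c\le C'.\qquad∎$$

The next lemma replaces [1, Lemma 3]. The idea is that a good quantizer cannot make much use of a large family of equally long strings, since their inputs could be recoded by Lemma 1.

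**Lemma 2.** *Let $0\le\rho\le B$ with $B\ge2$, and put $T=2B+1$. Suppose that $L_P(q)\le L_P^*+\eta$, where $\eta\le1$. Deleting strings from $q$ gives a quantizer $q'$ with at most $cB^4e^C$ strings such that*
$$g_q\le g_{q'}\le T,\qquad L_P(q')\le L_P(q)+T\eta .$$

*Proof:* A shortest string $s_0$ has $|s_0|\le L_P(q)\le B+1$. Hence $g_q\le T$, and strings with $|s|>T$ are never used. Discard them.

Let $a=\lceil(C'+1)/\log2\rceil$. Split the strings of each bit length $l$ into blocks of exactly $2^a$ strings and a smaller remainder. A block has Kraft sum $2^{a-l}$, so $l\ge a$ whenever one exists.

Suppose that the set $E$ of inputs encoded into a given block has positive probability. Replace the block by a quantizer whose Lagrangian under $P(\cdot|E)$ is at most $C'$, with every length increased by $l-a$ bits. The Kraft sum does not increase, so the new lengths can be realized by strings. The conditional cost on $E$ was at least $l\log2$. It is now at most
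$$(l-a)\log2+C'\le l\log2-1.$$
Making all these replacements at once shows that the blocks have total probability at most $\eta$.

Let $q'$ consist of $s_0$ and the remainders. Then $g_{q'}\le T$, and $g_{q'}=g_q$ outside a set of probability at most $\eta$. The number of strings is at most $1+(1+T/\log2)2^a$, which is at most $cB^4e^C$ because $C\le B$. ∎

For $0\le T\le3B$, let $\mathcal G(N,T)$ consist of the functions
$$g=\min\Big\{T,\ \min_{j\le N}\big(\rho(\cdot,z_j)+t_j\big)\Big\},\qquad z_j\in\mathsf Z,\ t_j\ge0.$$
Write $P_n$ for the empirical measure and $\Delta=\sup_{g\in\mathcal G(N,T)}|\mathbb E_{P_n}g-\mathbb E_Pg|$. Each set $\{g+h>t\}$ is the intersection of a superlevel set of $h$ with $N$ complements of sets from (H2). By [14, Theorem 1.1], these intersections have VC dimension at most $cVN\log(2N)$. A class of sets of VC dimension $v$ has expected uniform deviation at most $c\sqrt{v/n}$. Integrating over $t$, as in [1, (48)–(53)], and bounding the deviation of $h$ separately gives
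$$\mathbb E\Delta\le cB\sqrt{VN\log(2N)/n}.\tag{13}$$

*Proof of (7).* Let $q$ be within $1/n$ of optimal for $P$. Apply Lemma 2 to $(q,P)$ and to $(\widehat q,P_n)$. The costs of the resulting quantizers $q'$ and $\widehat q\,'$ lie in $\mathcal G(N,T)$, with $N\le cB^4e^C$ and $T=2B+1$. Therefore
$$\begin{aligned}L_P(\widehat q)\le L_P(\widehat q\,')&\le L_{P_n}^*+\frac{T+1}n+\Delta\\&\le L_{P_n}(q')+\frac{T+1}n+\Delta\le L_P^*+\frac{2(T+1)}n+2\Delta .\end{aligned}$$
Now use (13) and $\log(2N)\le cB$.

*Proof of (8).* If $n<B^3V$, output $q_0$ and apply Lemma 1. Otherwise, let $N$ be the largest power of two not exceeding $\min\{e^C,n/(B^3V)\}$. For $\mathcal G(N,C)$, inequality (13) gives $\mathbb E\Delta\le c$.

Among quantizers with at most $N$ strings, choose $q_1$ to minimize $\mathbb E_{P_n}\min\{g_{q_1},C\}$ to within $1$. Output the union of $q_1$ and an independent $q_0$, distinguished by one flag bit. By concavity of the minimum, its expected Lagrangian is at most
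$$\log2+(C'-C)+\mathbb E\,\mathbb E_P\min\{g_{q_1},C\}.$$

Any quantizer $q$ has at most $N$ strings with $|s|\le\log N$. Let $q_2$ consist of these strings, or be any one-string quantizer if there are none. Then $\min\{g_{q_2},C\}\le g_q+C-\log N$ pointwise. Comparing $q_1$ with $q_2$ gives $R_n\le C-\log N+c\log B$, which implies (8). ∎

### C. Discretizing the bottleneck

The bottleneck satisfies (H1). Applying (3) to the uniform distribution gives $C\le\beta(\phi(1/K)+\kappa)$. The lower bounds in Corollary 1 thus follow from (6) and $R_n\ge0$.

For the upper bounds, fix $0<\eta\le1$ and put
$$\delta=\frac{\eta}{1+\beta\big(\phi(1/(2K))+\kappa\big)},\qquad J=\lceil2K/\delta\rceil.$$
Let $\mathsf Z_0$ consist of the distributions whose coordinates are positive multiples of $1/J$. Given $u$, round each $(1-\delta)u_y+\delta/(2K)$ up to such a multiple. The sum is at most one; add the missing mass to the first coordinate. The result $u'\in\mathsf Z_0$ equals $(1-\delta)u+\delta v$ for some $v\in\Delta_K$ with all $v_y\ge1/(2K)$. Convexity and (3) give $\rho(\cdot,u')\le\rho(\cdot,u)+\eta$.

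Restricting to $\mathsf Z_0$ therefore increases $C$ and each $L_P^*$ by at most $\eta$. On $\mathsf Z_0$ we have $\rho\le\beta(\phi(1/J)+\kappa)$. The sublevel sets have at most $J^K(j+1)$ traces on $j$ points, so $V\le cK\log J$. Hence (H2) holds with $h=0$ and
$$B,V\le\big((1+\beta)K/\eta\big)^{c_\phi}.$$
Apply (7) with $\eta=\varepsilon/2$, and (8) with $\eta=1$. ∎

## VI. The proofs of Theorems 2–4

### A. A source that treats all codewords equally

Fix $\alpha>1$ and put $\gamma=1/(\alpha-1)$, so that $\alpha'=\alpha\gamma=\gamma+1$. Let $\zeta_1,\dots,\zeta_K$ be independent positive stable variables with $\mathbb Ee^{-t\zeta_y}=e^{-t^{1/\alpha}}$ [15, Section XIII.6]. Set
$$\xi_y=\zeta_y^{-\gamma},\qquad\Xi=\sum_y\xi_y,\qquad U=\xi/\Xi .$$
Then
$$Q(p,U)=\Xi^{\alpha-1}\sum_yp_y^\alpha\zeta_y .\tag{14}$$
The identity $\zeta^{-b}=\Gamma(b)^{-1}\int_0^\infty t^{b-1}e^{-t\zeta}\,\mathrm dt$ gives, for $k\ge1$,
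$$b_k\triangleq\mathbb E\xi_1^k=\frac{\alpha\Gamma(k\alpha')}{\Gamma(k\gamma)}=\frac{\Gamma(1+k\alpha')}{\Gamma(1+k\gamma)} .$$
In particular $b_1=\alpha'$. Put $b_0=1$ and $W_m=\mathbb E\,\Xi^m$.

**Lemma 3.** *For every integer $m\ge1$ there is a source $P^{(m)}$ on $\Delta_K$ such that*
$$\mathbb E_{p\sim P^{(m)}}\,Q(p,u)^{-m\gamma}=b_m/W_m\qquad\text{for all }u\in\mathsf Z.$$

*Proof:* Draw nonnegative integers $k_1,\dots,k_K$ with sum $m$, with probabilities
$$\frac1{W_m}\binom{m}{k_1,\dots,k_K}\prod_yb_{k_y}.$$
These sum to one, by expanding $\mathbb E\,\Xi^m$. Given $k$, draw $p$ from the Dirichlet law with parameters $\alpha'k_y$ on the face $\{y:k_y>0\}$.

For $j\ge1$ and $v>0$, a change of variables gives
$$\int_0^\infty\frac{a^{j\alpha'-1}}{\Gamma(j\alpha')}\,e^{-a^\alpha v}\,\mathrm da=\frac{v^{-j\gamma}}{b_j}.\tag{15}$$
Take $j=k_y$ and $v=u_y^{1-\alpha}$, and multiply over the face. The right side becomes $\prod_yu_y^{k_y}/b_{k_y}$.

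On the left, substitute $a_y=tp_y$ with $\sum_yp_y=1$. The product measure factors into the Dirichlet law of $p$ and $t^{m\alpha'-1}\mathrm dt/\Gamma(m\alpha')$, while the integrand is $e^{-t^\alpha Q(p,u)}$. Integrating over $t$ by (15) yields
$$\mathbb E\big[Q(p,u)^{-m\gamma}\,\big|\,k\big]=b_m\prod_y\frac{u_y^{k_y}}{b_{k_y}} .$$
The average over $k$ is $b_m(\sum_yu_y)^m/W_m=b_m/W_m$. ∎

Since $Q^{m\gamma}e^{-\beta Q}\le(m\gamma/(e\beta))^{m\gamma}$, Lemma 3 and (5) give, for the power divergence,
$$C\ge\log\frac{W_m}{b_m}+m\gamma\log\frac{e\beta}{m\gamma}-\beta .\tag{16}$$

**Remark 3.** By (14) and stability, $\mathbb E[\Xi^mQ(p,U)^{-m\gamma}]=b_m$ for every $p$. So $P^{(m)}$ and the law of $U$ tilted by $\Xi^m$ form an exact saddle point when the distortion is $m\gamma\log Q$, that is, $m$ times the Rényi divergence of order $\alpha$. For that distortion, $C=\log(W_m/b_m)$.

### B. The proof of Theorem 2

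Let $\alpha=2$ and $\nu=(K-1)/2$. We may take $\xi_y=2G_y^2$, with $G_y$ independent standard Gaussians. Then $U$ has the Jeffreys law and is independent of $\Xi$, and $U_1$ has the $\mathrm{Beta}(1/2,\nu)$ law.

*Upper bound.* The identity in Remark 3 is here the classical stability of sums of inverse squared Gaussians (see [16] for extensions). By independence, it gives
$$\mathbb E\,Q(p,U)^{-m}=b_m/W_m=\mathbb EU_1^m\qquad\text{for all }m\ge1.$$
Both $1/Q(p,U)$ and $U_1$ lie in $[0,1]$, so they have the same law. Thus all $\chi^2$-balls of a given radius have the same Jeffreys measure. Since $\mathrm B(1/2,\nu)\le\pi$,
$$\mathbb P\{\chi^2(p\|U)\le r\}=\int_{1/(1+r)}^1\frac{v^{-1/2}(1-v)^{\nu-1}}{\mathrm B(1/2,\nu)}\,\mathrm dv\ge\frac1{\pi\nu}\Big(\frac r{1+r}\Big)^{\nu}.$$
Using the law of $U$ in (4) and optimizing over $r$ gives $C\le F+\log(\pi\nu)\le F+\log K+1$.

*Lower bound.* Define
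$$f(x)=\int_0^x\log\Big(1+\frac\nu t\Big)\mathrm dt=x\log\Big(1+\frac\nu x\Big)+\nu\log\Big(1+\frac x\nu\Big).$$
The integrand is positive and decreasing, so
$$\log\frac{W_m}{b_m}=\sum_{j=0}^{m-1}\log\Big(1+\frac\nu{j+1/2}\Big)\ge f(m)-f(1/2).$$
Also $f(1/2)\le(1+\log K)/2$. With $H(x)=f(x)+x\log(e\beta/x)-\beta$, inequality (16) gives
$$C\ge H(m)-(1+\log K)/2 .$$

We have $H'(x)=\log(\beta(\nu+x)/x^2)$. Let $x_*>0$ solve $x_*^2=\beta(\nu+x_*)$, and put $r=\nu/x_*$. Then $x_*-\beta=\beta r$, and
$$H(x_*)=\nu\log(1+1/r)+\beta r\ge F .$$
If $x_*<1$, then $F\le H(x_*)\le2x_*<2$, and $C\ge0$ suffices. Otherwise take $m=\lfloor x_*\rfloor\ge x_*/2$. On $[m,x_*]$ we have $H'\le\log4$, so $H(m)\ge F-\log4$. This proves (9).

Finally, $1/(1+r)\le\log(1+1/r)\le1/r$ gives
$$2\sqrt{\beta\nu}-\beta\le F\le2\sqrt{\beta\nu}.$$
The remaining statements follow from Corollary 1. ∎

### C. The proof of Theorem 3

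*Lower bound.* Jensen's inequality gives $W_m\ge(\alpha'K)^m$. The Stirling ratio $\Gamma(1+x)/(\sqrt{2\pi x}\,(x/e)^x)$ decreases in $x>0$, so
$$b_m\le\sqrt\alpha\,(m\alpha'/e)^{m\alpha'}(m\gamma/e)^{-m\gamma}.$$
Substitute these bounds into (16) and use $\sigma^{\alpha'}=\alpha'K\beta^\gamma$:
$$C\ge m\alpha'\log\frac{e\sigma}{m\alpha'}-\beta-\tfrac12\log\alpha .$$
For $m=\lfloor\sigma/\alpha'\rfloor\ge1$, the first term is at least $m\alpha'\ge\sigma-\alpha'$. If $\sigma<\alpha'$, the claimed bound follows from $C\ge0$.

*Upper bound.* We first bound the mean of $\xi_1$ under an exponential tilt. For $a\ge0$, let $\omega(a)=e^a\,\mathbb E[\xi_1e^{-a^\alpha\zeta_1}]$. The integral formula for $\zeta^{-\gamma}$, followed by a substitution and integration by parts, gives
$$\begin{aligned}\omega(a)&=\frac{e^a}{\Gamma(\gamma)}\int_0^\infty t^{\gamma-1}e^{-(a^\alpha+t)^{1/\alpha}}\,\mathrm dt\\&=\frac1{\Gamma(\gamma+1)}\int_0^\infty\big((a+v)^\alpha-a^\alpha\big)^\gamma e^{-v}\,\mathrm dv .\end{aligned}$$
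The $a$-derivative of $((a+v)^\alpha-a^\alpha)^\gamma$ is homogeneous of degree $\gamma$ in $(a,v)$. When $a+v=1$, it equals
$$\alpha'(1-a^{\alpha-1})(1-a^\alpha)^{\gamma-1}\le\alpha'(1-a^\alpha)^\gamma\le\alpha'(\alpha v)^\gamma\le3\alpha'v^\gamma,$$
because $\alpha^\gamma\le e$. As $\omega(0)=\alpha'$, we conclude that
$$\omega(a)\le\alpha'(1+3a).\tag{17}$$

Now put
$$\theta=\frac{6\sigma+1}K\le1,\qquad\Xi_0=\alpha'K(1+\theta),\qquad\tau=(\beta\,\Xi_0^{\alpha-1})^{1/\alpha}.$$
Then $\tau=\sigma(1+\theta)^{1/\alpha'}\le\sigma(1+\theta)\le2\sigma$.

Fix $p$ and let $a_y=\tau p_y$. Let $\widetilde{\mathbb P}$ be the probability measure with density $\prod_ye^{a_y-a_y^\alpha\zeta_y}$. By (14),
$$\mathbb Ee^{-\beta Q(p,U)}\ge\mathbb E\Big[e^{-\sum_ya_y^\alpha\zeta_y}\mathbf 1_{\{\Xi\le\Xi_0\}}\Big]=e^{-\tau}\,\widetilde{\mathbb P}\{\Xi\le\Xi_0\}.$$
By (17), $\widetilde{\mathbb E}\,\Xi\le\alpha'(K+3\tau)\le\alpha'(K+6\sigma)$. Markov's inequality then gives
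$$\widetilde{\mathbb P}\{\Xi\le\Xi_0\}\ge\frac1{K+6\sigma+1}\ge\frac1{2K}.$$
These estimates hold for every $p$, so
$$C\le\tau-\beta+\log(2K)\le\sigma-\beta+\frac{6\sigma^2}K+\log K+1 .$$
For fixed $\alpha$ and $\beta$, the condition $\sigma\le K/12$ holds for all large $K$, and Corollary 1 completes the proof. ∎

### D. The proof of Theorem 4

*Upper bound.* Let $w$ be uniform on the simplex. The set $\{u:u\ge tp\}$ is a translate of $(1-t)\Delta_K$. Its measure is $(1-t)^{K-1}$, which is at least $e^{-2Kt}$ for $t\le1/2$. For such $t$, (3) gives
$$C\le2Kt+\beta\phi(t)+\beta\kappa .$$
For $t>1/2$, the same bound at $1/2$ gives $C\le2Kt+\beta\phi(1/2)+\beta\kappa$. Taking the infimum over $t$ proves the upper bound in (11).

*Lower bound.* We may assume that $m=\lfloor\Lambda/8\rfloor\ge1$. Note that $\Lambda\le K$, and put $t=\Lambda/(2K)$. The definition of $\Lambda$ gives $\beta\phi(t)\ge\Lambda/2$.

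Let $p$ be the uniform distribution on a uniformly random set of $m$ labels. Maclaurin's inequality says that the average product of $m$ distinct entries of a nonnegative vector is at most the $m$th power of its mean entry. Since $\kappa\ge0$, it gives, for every $u$,
$$\mathbb Ee^{-\rho(p,u)}\le\Big(\frac1K\sum_ye^{-(\beta/m)\phi(mu_y)}\Big)^m .$$
At most $m/t\le K/4$ labels have $mu_y>t$, and their terms are at most $1$. Since $\phi$ is nonincreasing on $(0,1]$, every other term is at most $e^{-\Lambda/(2m)}\le e^{-4}$. As $1/4+e^{-4}<1/e$, inequality (5) gives $C\ge m\ge\Lambda/8-1$.

*The criterion.* If $\phi(t)=O(\log(1/t))$, then $\Lambda\le1+\beta\phi(1/K)=O(\log K)$. By (11) and Corollary 1, $n^*(\varepsilon)$ is polynomially bounded.

Conversely, suppose that $n^*(\varepsilon)$ is polynomially bounded. Inequality (6), which needs no growth condition at zero, gives $C=O(\log K)$. By (11), there is a constant $A$ such that for each $K$ some $t\in(0,1]$ satisfies
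$$Kt+\beta\phi(t)\le A\log K .$$
For large $K$ this forces $t\le K^{-1/2}$, and hence $\beta\phi(K^{-1/2})\le A\log K$. Since $\phi$ is nonincreasing on $(0,1]$, it follows that $\phi(t)=O(\log(1/t))$ as $t\to0$. ∎
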